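# Subsampling r Responses from n Mismeasured Normal Covariates: A Threshold at log n ≍ log² r

Claude

*Autonomous unpublished manuscript*

**Abstract.** With clean normal covariates, selecting the extreme rows of a big data set improves on the root-$r$ rate of a random subsample of size $r$. We determine how much of this gain survives when the covariates carry additive errors of known covariance and unknown distribution, as in Ju, Liu, Wang and Zhao (2024). We consider all rules, adaptive or not, that see $n$ noisy covariate vectors of fixed dimension and read $r$ responses, where $r\le n\le e^{\sqrt r}$. Suppose that the data are normal and that naive least squares is biased. Among confidence sets that are valid under fixed moment and parameter bounds, the smallest expected diameter has order
$$r^{-1/2}\min\{1,\ \log r/\sqrt{\log n}\}.$$
The square of this quantity is the order of the minimax risk over laws with nearly normal observed covariates. Hence the root-$r$ rate can be improved exactly when $\log n/\log^2r\to\infty$. When $r=o(n)$, $\log n=o(\log^2 r)$, the measurement error covariance is nonsingular and heteroscedastic responses are allowed, we also find the exact local minimax constant.

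## 1 Introduction

Subsampling is used when a data set is too large to analyze in full, or when covariates are cheap and responses are expensive. A basic question is whether a larger pool of $n$ rows makes a subsample of $r$ rows more informative. This paper answers the question for normal covariates observed with error.

For clean data, Ma, Mahoney and Yu (2015) analyzed leverage sampling, and Wang, Zhu and Ma (2018) introduced A-optimal subsampling probabilities. Wang, Yu and Singh (2017) and Zhang, Ning and Ruppert (2021) studied selection without access to the responses. Wang, Yang and Stufken (2019) proposed information-based optimal subdata selection (IBOSS), which keeps the extreme covariate values. For normal covariates and fixed $r$, their Theorem 6 gives a slope variance asymptotically proportional to $1/(r\log n)$. Kong, Yang and Zhong (2026) considered selection under an averaged form of misspecification.

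For measurement error models, Fuller (1987) is the standard reference, and Nakamura (1990) introduced the corrected score. McWilliams et al. (2014) used subsampling to avoid corrupted rows. Ju et al. (2024) treated the case in which every row is observed as $W=X+U$ and only the covariance $\Sigma_{uu}$ of $U$ is known. They proved root-$r$ asymptotic normality for corrected weighted and perturbation subsampling, and they optimized the probabilities of the weighted estimator. They compared these methods with IBOSS by simulation, first with normal $X$ and $U$. They gave no lower bound over selection rules.

In this normal case a better rate appears to be available. By the theorem of Cramér (1936), if $W$ is normal then so are $X$ and $U$. The regression of $y$ on $W$ is then linear, so IBOSS applies to it. Moreover, the normality of $W$ can be checked on all $n$ rows without reading any response.

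We show that this argument fails unless $n$ is extremely large. Put
$$\rho_{n,r}=\frac1{\sqrt r}\min\Big\{1,\frac{\log r}{\sqrt{\log n}}\Big\},\qquad r\le n\le e^{\sqrt r}.$$
Under the bounds of Section 2, in fixed dimension, and at a normal law with $\Sigma_{uu}\beta\neq0$, we prove three results.

1. No rule that reads $r$ responses gives a valid confidence set whose expected diameter is of smaller order than $\rho_{n,r}$. Knowing any fixed number of moments of $U$ does not help. In particular, for $n$ polynomial in $r$, the root-$r$ rate cannot be improved.
2. An explicit rule attains $\rho_{n,r}$ and remains valid at non-normal laws. The threshold is therefore $\log n\asymp\log^2r$.
3. Suppose that $\Sigma_{uu}$ is nonsingular, $r=o(n)$ and $\log n=o(\log^2r)$. In the model that allows heteroscedastic responses, the local minimax risk is asymptotic to $\operatorname{Var}(y\mid W)\,(E\|\Sigma_{xx}^{-1}W\|)^2/r$, where $\Sigma_{xx}=\operatorname{Cov}(X)$.

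The budget counts responses read. The A- and L-optimal probabilities of Ju et al. (2024) require all $n$ responses, so our bounds in terms of $r$ do not apply to those two methods.

Lower bounds over adaptive designs are known for active regression with arbitrary misspecification (Chen and Price, 2019) and for semiparametric experiments (Armstrong, 2022; Li and Simchi-Levi, 2026). Those arguments perturb the law of the response while holding the covariate law fixed. Here the linear model is correct, and Cramér's theorem forbids every nonlinear perturbation of $E(y\mid W)$ that leaves the law of $W$ fixed. The problem is instead governed by the stability of that theorem. Sapogov (1951) proved a stability estimate, Maloshevskii (1968) showed that it is sharp, and Bobkov, Chistyakov and Götze (2015) obtained versions for information distances. Our upper bound uses the zero-free disc argument from this literature. Our lower bounds need a different construction, which controls the law of $y$ given $W=w$ uniformly in $w$. To our knowledge, the rate $\rho_{n,r}$ and the threshold are new.

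Section 2 describes the model and the class of rules. Section 3 states the lower bounds, and Section 4 gives algorithms that attain them. Section 5 compares constants, and Section 6 concludes. All proofs are in Appendix A.

## 2 Linear Model with Measurement Errors

This section fixes the model and the meaning of a response budget.

### 2.1 Model

The full data $\mathcal F_n=\{(W_i,y_i)\}_{i=1}^n$ are independent copies of
$$y=X^\top\beta+\epsilon,\qquad W=X+U,\qquad X,U\in\mathbb R^p .$$
The dimension $p$, the matrix $\Sigma_{uu}\succeq0$, and constants $\nu>4$ and $\Lambda\ge1$ are fixed and known. A law $P$ specifies $\beta$ and the distribution of $(X,U,\epsilon)$. Let $\mathcal P$ be the set of laws satisfying the next two assumptions.

**Assumption 1.** $U$ is independent of $(X,\epsilon)$, $EX=EU=0$, $\operatorname{Cov}(U)=\Sigma_{uu}$ and $E(\epsilon\mid X)=0$.

**Assumption 2.** $\Sigma_{xx}\succeq\Lambda^{-1}I$, and each of $\|\beta\|$, $E\|X\|^\nu$, $E\|U\|^\nu$ and $E(|\epsilon|^\nu\mid X)$ is at most $\Lambda$.

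Write $\Sigma_{ww}=\Sigma_{xx}+\Sigma_{uu}$, and let $\varphi_\Sigma$ be the density of $N(0,\Sigma)$. With $d$ the $L^1$ Wasserstein distance, define
$$\Delta(P)=d\{P_W,N(0,\Sigma_{ww})\},\qquad \mathcal P_n=\{P\in\mathcal P:\Delta(P)\le1/n\}.$$
Thus $\mathcal P_n$ contains the laws with nearly normal observed covariates. The lower bounds are centered at a fixed law $P_0$ with coefficient $\beta_0$.

**Assumption 3.** Under $P_0\in\mathcal P$, the variables $X,U,\epsilon$ are independent and normal, with $\operatorname{Var}(\epsilon)=\sigma^2>0$. The inequalities in Assumption 2 are strict, and $\Sigma_{uu}\beta_0\ne0$.

The last condition says that naive least squares is biased. It allows some covariates to be free of error. Under $P_0$ we have $y=W^\top\gamma+\tau Z$, where $Z\sim N(0,1)$ is independent of $W$ and
$$\gamma=\Sigma_{ww}^{-1}\Sigma_{xx}\beta_0,\qquad \tau^2=\sigma^2+\beta_0^\top(\Sigma_{xx}-\Sigma_{xx}\Sigma_{ww}^{-1}\Sigma_{xx})\beta_0 .$$

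### 2.2 Subsampling with a response budget

A *rule* sees $W_1,\dots,W_n$ and an independent random seed. It reads responses one at a time. The next index, and the decision to stop, may depend on everything seen so far. The *record* consists of all that the rule has seen, and the output is any function of the record. The rule has *budget* $r$ if, for every data set, the expected number of responses read is at most $r$.

**Remark 1.** This class contains uniform sampling, leverage sampling, IBOSS, and perturbation subsampling with all repetitions counted. It also contains multi-step methods that use pilot responses. A rule that reads every response could return the full-data estimator, so no bound in terms of its final subsample size is possible.

Below, $c$ and $C$ denote positive constants that do not depend on $n$, $r$ or the rule. In the upper bounds they are also uniform over $\mathcal P$.

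## 3 Lower Bounds for Arbitrary Subsampling Rules

We first bound the rate and then the leading constant.

### 3.1 Lower bound on the rate

**Theorem 1.** *Let Assumption 3 hold, and fix an integer $m\ge1$ and $\delta\in(0,1)$. There is $c>0$ such that, for all large $r$ and all $r\le n\le e^{\sqrt r}$, some $P_1\in\mathcal P_n$ has the following properties.*

*(i) Its coefficient satisfies $\|\beta_1-\beta_0\|\ge c\rho_{n,r}$.*

*(ii) The error $\epsilon$ is normal and independent of $X$. The moments of $X$ and $U$ up to order $2m$ are the same as under $P_0$. The density $p_W$ of $W$ satisfies $\sup|p_W/\varphi_{\Sigma_{ww}}-1|\le n^{-2}$.*

*(iii) For every rule with budget $r$, the laws of the record under $P_0$ and $P_1$ are within total variation distance $\delta$.*

**Remark 2.** The construction multiplies a normal moment generating function for $X$ by $1-f$, where $f$ is a small trigonometric polynomial. It multiplies the one for $U$ by $1+f+\dots+f^{K-1}$. The law of $W$ is then affected only through $f^K$. If $f$ has amplitude $r^{-c}$ and frequency $\omega$, both densities stay positive for $K$ up to order $\omega^{-2}\log r$. The trace left in $W$ is $\exp(-c\,\omega^{-2}\log^2r)$, while $\beta$ can move by order $\omega/\sqrt r$. Making the trace smaller than $1/n$ gives $\rho_{n,r}$.

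### 3.2 Lower bound on the constant

Fix a sequence $\delta_r\to0$ with $\sqrt r\,\delta_r\to\infty$. Let $\mathcal N_r$ be the set of $P\in\mathcal P$ whose law of $(W,y)$ is within total variation distance $\delta_r$ of that under $P_0$. With all quantities evaluated at $P_0$, define
$$v_*=\tau^2\big(E\|\Sigma_{xx}^{-1}W\|\big)^2 .$$

**Theorem 2.** *Let Assumption 3 hold and let $\Sigma_{uu}$ be nonsingular. If $r\to\infty$, $n\ge r$ and $\log n=o(\log^2r)$, then*
$$\liminf\ r\,\inf_{\tilde\beta}\ \sup_{P\in\mathcal N_r\cap\mathcal P_n}E_P\|\tilde\beta-\beta\|^2\ge v_*,$$
*where the infimum is over all rules with budget $r$.*

**Remark 3.** The proof shows that measurement errors can imitate an essentially arbitrary bounded odd perturbation of $E(y\mid W)$ of size $r^{-1/2}$, with no detectable change in the law of $W$. It lets the law of $\epsilon$ depend on $X$, as Assumption 1 permits. Theorem 1 does not use this freedom.

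## 4 Subsampling Algorithms Attaining the Bounds

Let $\hat\Sigma_{ww}=n^{-1}\sum_iW_iW_i^\top$. Obtain $\hat H$ from $\hat\Sigma_{ww}-\Sigma_{uu}$ by raising every eigenvalue below $\Lambda^{-1}$ to $\Lambda^{-1}$. Let $\Pi_a$ denote projection onto the ball of radius $a$ about the origin.

### 4.1 Augmented A-optimal subsampling algorithm

The first algorithm combines known devices. Its probabilities have the response-free form of Zhang, Ning and Ruppert (2021), with the corrected matrix of Ju et al. (2024). Its estimator is an augmented inverse probability weighted estimator (Robins, Rotnitzky and Zhao, 1994).

**Algorithm 1.**

1. **Pilot.** Read the first $r_0=\lceil\sqrt r\rceil$ responses and set $\tilde\gamma=\Pi_{\Lambda^3}\{(\hat H+\Sigma_{uu})^{-1}r_0^{-1}\sum_{i\le r_0}W_iy_i\}$.
2. **Subsample.** Draw $r_1=r-r_0$ rows with replacement, with probabilities $\pi_i\propto\|\hat H^{-1}W_i\|$. Denote the draws by $(W_k^*,y_k^*,\pi_k^*)$.
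3. **Estimate.** Return
$$\tilde\beta=\Pi_\Lambda\Big[\hat H^{-1}\Big\{\hat\Sigma_{ww}\tilde\gamma+\frac1{nr_1}\sum_{k=1}^{r_1}\frac{W_k^*(y_k^*-W_k^{*\top}\tilde\gamma)}{\pi_k^*}\Big\}\Big].$$

In both algorithms of this section, the estimate is $0$ if all sampling weights vanish.

**Theorem 3.** *For all large $r$ and all $n\ge r$, Algorithm 1 satisfies $\sup_{P\in\mathcal P}E_P\|\tilde\beta-\beta\|^2\le C/r$. Under Assumption 3, if $r\to\infty$ and $r=o(n)$, then*
$$\limsup\ r\sup_{P\in\mathcal N_r}E_P\|\tilde\beta-\beta\|^2\le v_* .$$

The bound of Theorem 2 is therefore exact when $r=o(n)$.

### 4.2 Interpolation subsampling algorithm

Suppose that rows are sampled with weight $e^{tW_j}$, where $W_j$ is the $j$th coordinate of $W$. Ignoring truncation, the mean response is a function of $t$ whose derivative at zero is $(\Sigma_{xx}\beta)_j$. When $W$ is nearly normal, this function is analytic and controlled on a disc of radius of order $\sqrt{\log n}$. Its derivative can then be estimated from widely spaced values of $t$.

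Set
$$\kappa=\frac1{2p+4},\qquad R=12\sqrt{\Lambda\log n},\qquad T=\frac{\kappa\log n}{100R},\qquad N=\lceil\log_2r\rceil .$$
For $l=1,\dots,2N$, set
$$x_l=\frac{(2l-1)\pi}{2N},\qquad t_l=T\sin x_l,\qquad a_l=\frac{(-1)^{l+1}}{4N\sin^2(x_l/2)} .$$

**Algorithm 2.**

1. **Test.** Let $\hat\Delta$ be the distance $d$ between the empirical law of the $W_i$ and $N(0,\hat\Sigma_{ww})$. If $\log n\le\log^2r$ or $\hat\Delta>2n^{-\kappa}$, run Algorithm 1, return $\check\beta=\tilde\beta$ and $\hat\rho=r^{-1/2}$, and stop.
2. **Subsample.** For each $j\le p$ and $l\le2N$, draw $\lceil r|a_l|/(2pN)\rceil$ rows with replacement, with probabilities proportional to $e^{t_lW_{ij}}1\{\|W_i\|\le2R\}$. Let $\bar y_{jl}$ be the mean of their responses.
3. **Estimate.** Put $\hat c_j=T^{-1}\sum_la_l\bar y_{jl}$. Return $\check\beta=\Pi_\Lambda(\hat H^{-1}\hat c)$ and $\hat\rho=\rho_{n,r}$.

**Theorem 4.** *For all large $r$ and all $r\le n\le e^{\sqrt r}$, Algorithm 2 has budget $r$ and satisfies*
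$$\sup_{P\in\mathcal P}E_P\frac{\|\check\beta-\beta\|^2}{\hat\rho^{\,2}}\le C,\qquad \sup_{P\in\mathcal P_n}E_P\big(\|\check\beta-\beta\|^2+\hat\rho^{\,2}\big)\le C\rho_{n,r}^2 .$$

### 4.3 Optimal rate

Call a confidence set *valid* if it covers $\beta$ with probability at least $1-\alpha$ under every $P\in\mathcal P$.

**Theorem 5.** *Let Assumption 3 hold and fix $\alpha\in(0,1/2)$. For all large $r$, uniformly in $r\le n\le e^{\sqrt r}$,*
$$\inf_{\mathcal C\ \mathrm{valid}}E_{P_0}\operatorname{diam}\mathcal C\asymp\rho_{n,r},\qquad \inf_{\tilde\beta}\sup_{P\in\mathcal P_n}E_P\|\tilde\beta-\beta\|^2\asymp\rho_{n,r}^2,$$
*where the infima are over rules with budget $r$. Both statements remain true if $\mathcal P$ is restricted to laws in which $\epsilon$ is normal and independent of $X$, and $U$ has normal moments up to any fixed order.*

**Remark 4.** In the first statement neither the model $\mathcal P$ nor the law $P_0$ depends on $n$. The dependence on $n$ comes entirely from what the pool reveals and from the rows it makes available.

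## 5 Numerical Comparison

Take $p=1$, $\Sigma_{xx}=\beta_0=\sigma^2=1$ and $\Sigma_{uu}=b$, with $r=o(n)$ and $\log n=o(\log^2r)$. Table 1 gives the asymptotic variance multiplied by the number of responses read. The first two rows evaluate the formulas in Theorems 2 and 7(i) of Ju et al. (2024), the latter with exponential weights and a fixed number of repetitions. The values of $b$ are those used in that paper. The entries are computed from the formulas and are not simulated.

**Table 1.** Asymptotic variance per response read.

| Method | Formula | $b=0.2$ | $b=0.4$ | $b=0.6$ |
|---|---|---|---|---|
| Corrected uniform subsampling | $(1+b)^2+b^2$ | 1.48 | 2.12 | 2.92 |
| Perturbation subsampling | $2(1+b)^2+4b^2$ | 3.04 | 4.56 | 6.56 |
| Optimal value $v_*$ | $2(1+2b)/\pi$ | 0.89 | 1.15 | 1.40 |

In the local minimax sense, the largest possible improvement over uniform subsampling in these cases is a factor of about 1.7 to 2.1. Over perturbation subsampling it is about 3.4 to 4.7.

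## 6 Conclusion and discussion

With normal covariates, measurement errors of unknown distribution remove the gain in rate from selecting extreme rows until $\log n$ exceeds the order $\log^2r$. Beyond that point, and up to $n=e^{\sqrt r}$, the optimal squared error has order $\log^2r/(r\log n)$. Algorithm 2 serves to show that this rate is attainable, and its constants and test are not tuned for practice.

We have not determined the exact constant at or above the threshold, nor the constant below it when $\epsilon$ must be independent of $X$. Growing dimension and larger $n$ also remain open.

## Appendix A

For a trigonometric polynomial $f(z)=\sum_\xi c_\xi e^{\mathrm i\xi^\top z}$ and a positive definite matrix $\Sigma$, define
$$\mathcal L_\Sigma f(x)=\sum_\xi c_\xi\exp\big(\tfrac12\xi^\top\Sigma^{-1}\xi+\mathrm i\,\xi^\top\Sigma^{-1}x\big).$$
A Gaussian integral gives
$$\int e^{z^\top x}\,\mathcal L_\Sigma f(x)\,\varphi_\Sigma(x)\,dx=e^{z^\top\Sigma z/2}f(z).\tag{A1}$$

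**Lemma 1.** *Fix $\lambda,\Omega_0>0$ and let $A,B\succeq\lambda I$. Let $f$ be real and even, with $f(0)=0$, $\sum|c_\xi|\le\eta$, and all frequencies satisfying $\|\xi\|\le\Omega\le\Omega_0$. Let $K\ge2$ be an integer with $K\Omega^2\le(\lambda/2)\log(1/\eta)$. Put*
$$H=\nabla^2f(0),\qquad D_1=1-\mathcal L_Af,\qquad D_2=\sum_{j=0}^{K-1}\mathcal L_B(f^j).$$
*There are $\eta_0,C>0$, depending only on $\lambda$ and $\Omega_0$, such that the following hold for $\eta\le\eta_0$.*

*(a) Everywhere, $|D_i-1|\le C\eta$ and $\|\nabla D_i\|\le C\eta\Omega$ for $i=1,2$, and $|D_2-1-\mathcal L_Bf|\le C\eta^{3/2}$.*

*(b) $D_1\varphi_A$ and $D_2\varphi_B$ are probability densities with mean zero and covariances $A-H$ and $B+H$.*

*(c) The ratio of their convolution to $\varphi_{A+B}$ is everywhere within $\eta^{3K/4}$ of one.*

*Proof.* The absolute values of the coefficients of $f^j$ sum to at most $\eta^j$, and its frequencies have norm at most $j\Omega$. For $\Sigma\succeq\lambda I$ and $1\le j\le K$, therefore,
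$$|\mathcal L_\Sigma(f^j)|\le\eta^je^{j^2\Omega^2/(2\lambda)}\le\eta^{3j/4}.\tag{A2}$$
The gradient obeys the same bounds multiplied by $j\Omega/\lambda$. Using the first bound for $j=1$ and the second for $j\ge2$ proves (a). In particular $D_1,D_2>0$.

By (A1), the two Laplace transforms are
$$e^{z^\top Az/2}(1-f)\qquad\text{and}\qquad e^{z^\top Bz/2}\sum_{j<K}f^j .\tag{A3}$$
Since $f(z)=z^\top Hz/2+O(\|z\|^4)$, expansion at zero proves (b). The product of the transforms is $e^{z^\top(A+B)z/2}(1-f^K)$. Hence the convolution is $\{1-\mathcal L_{A+B}(f^K)\}\varphi_{A+B}$, and (A2) gives (c). ∎

**Lemma 2.** *Consider independent, identically distributed rows and a rule with budget $r$.*

*(a) For two laws $P,P'$ of $(W,y)$, the Kullback–Leibler divergence between the records is at most*
$$n\chi^2(P_W,P'_W)+r\sup_w\chi^2(P_{y\mid w},P'_{y\mid w}).$$

*(b) Suppose that only the law of $y$ given $W$ depends on a parameter $\theta$. Suppose that its score is bounded, with conditional mean zero and conditional mean squared norm at most $I_0$ for every $w$. Then the score of the record has mean zero and mean squared norm at most $rI_0$.*

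*Proof.* The responses are independent given the covariates, and each index is a function of the past. So, given the past, a newly read $y_i$ has density $p(\cdot\mid W_i)$. The likelihood of the record is therefore $\prod_{i\le n}p(W_i)\prod_{i\text{ read}}p(y_i\mid W_i)$. Part (a) follows from the chain rule, the inequality $\mathrm{KL}\le\chi^2$ and the budget. In (b), the score is a sum of martingale differences, one for each response read. ∎

Both lower bounds use the classical non-identifiability of the normal model with unknown error covariance (Reiersøl, 1950). For a small symmetric $H$ with $\Sigma_{uu}-H\succeq0$, let $Q_H$ be the law with independent centered normal $X,U,\epsilon$ and
$$\begin{gathered}\operatorname{Cov}(X)=A=\Sigma_{xx}+H,\qquad \operatorname{Cov}(U)=B=\Sigma_{uu}-H,\\ \beta_H=A^{-1}\Sigma_{xx}\beta_0,\qquad \sigma_H^2=\sigma^2+\beta_0^\top\Sigma_{xx}\beta_0-\beta_H^\top A\beta_H .\end{gathered}$$
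Comparing covariances shows that $(W,y)$ has the same law under $Q_H$ as under $P_0$. The law $Q_H$ has the wrong measurement error covariance, and Lemma 1 is used to restore it.

### Proof of Theorem 1

Make a fixed linear change of coordinates so that $\Sigma_{xx}=I$ and $\Sigma_{uu}$ is diagonal. This changes distances between coefficients by bounded factors. Since $\Sigma_{uu}\beta_0\ne0$, we may assume that $b=\operatorname{Var}(U_1)>0$ and that the first coordinate $\beta_{01}$ of $\beta_0$ is nonzero. In this proof $X_1$ and $U_1$ denote first coordinates. Put $\lambda=\min(1,b)/2$.

For $0<t\le1$ there is a cosine polynomial $q_t$ of degree at most $m$ such that
$$q_t(x)=(1-e^{-tx^2/2})/t+O(x^{2m+2})\qquad(x\to0).$$
Indeed, matching the derivatives of orders $0,2,\dots,2m$ is a fixed invertible Vandermonde system. Its right side is bounded in $t$, so the absolute values of the coefficients sum to at most a constant $C_m$.

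Let $c_1^2=\lambda/(128m^2)$, and let $c_2\in(0,1)$ be chosen below. Set
$$\omega=c_1\sqrt r\,\rho_{n,r},\qquad t=\frac{c_2}{\omega\sqrt r},\qquad f(z)=t\,q_t(\omega z),\qquad K=\Big\lfloor\frac{\lambda\log r}{8m^2\omega^2}\Big\rfloor .$$
Then $h=f''(0)=t\omega^2=c_1c_2\rho_{n,r}$. Take $\eta=C_mt$ and $\Omega=m\omega$. Since $\log n\le\sqrt r$, for large $r$ we have $\omega\ge c_1r^{-1/4}\log r$, and hence $\eta\le r^{-1/4}$. Also $K\to\infty$. Lemma 1 thus applies in dimension one with variances $1+h$ and $b-h$, and
$$\eta^{3K/4}\le\exp\Big(-\frac{\lambda\log^2r}{64m^2\omega^2}\Big)\le\exp\Big(-\frac{\lambda\log n}{64m^2c_1^2}\Big)=n^{-2}.\tag{A4}$$

Let $Q=Q_H$ with $H=he_1e_1^\top$. Define $P_1$ to have the coefficient of $Q$ and density $D=D_1(X_1)D_2(U_1)$ with respect to $Q$. The first coordinate of its coefficient is $\beta_{01}/(1+h)$, which proves (i).

We have $1-f(z)=e^{-hz^2/2}+O(z^{2m+2})$ and $K>m$. So the transforms (A3) equal $e^{z^2/2}+O(z^{2m+2})$ and $e^{bz^2/2}+O(z^{2m+2})$. Together with Lemma 1(c) and (A4), this proves (ii).

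Assumption 1 holds by Lemma 1(b). Assumption 2 holds in the original coordinates for large $r$, because it is strict at $P_0$, $h\to0$ and $\sup|D-1|\to0$. Finally, (ii) gives $\Delta(P_1)\le n^{-2}E_{P_0}\|W\|\le1/n$. Hence $P_1\in\mathcal P_n$.

It remains to prove (iii). The conditional density of $y$ given $W=w$ under $P_1$, divided by that under $Q$, is
$$E_Q(D\mid W=w,y)/E_Q(D\mid W=w).$$
Given $W=w$, we have $D=D_1(X_1)D_2(w_1-X_1)$. By Lemma 1(a), this is a $C\eta\omega$-Lipschitz function of $X_1$, and it is at least $1/2$. The conditional variance of $X_1$ under $Q$ is at most $1+h$. Therefore, for every $w$,
$$\chi^2(P_{1,y\mid w},P_{0,y\mid w})\le4\operatorname{Var}_Q(D\mid W=w)\le C\eta^2\omega^2\le Cc_2^2/r,$$
where $C$ does not depend on $c_2$. By Lemma 2(a), the divergence between the records is at most $n^{-3}+Cc_2^2$. Pinsker's inequality gives (iii) for small $c_2$. ∎

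### Proof of Theorem 2

Fix a small $\varepsilon>0$. Expectations without a subscript are under $P_0$.

**Step 1: the direction of perturbation.** There is a vector function $g$, whose components are finite sums $g_l(w)=\sum_kg_{lk}\sin(\zeta_k^\top w)$, such that
$$\sup_w\|g(w)\|\le1,\qquad E\{g(W)^\top\Sigma_{xx}^{-1}W\}\ge E\|\Sigma_{xx}^{-1}W\|-\varepsilon,\tag{A5}$$
and such that $\xi_k=\Sigma_{ww}\zeta_k$ satisfies $\beta_0^\top\xi_k\ne0$ for every $k$.

To obtain it, restrict $\Sigma_{xx}^{-1}w/\|\Sigma_{xx}^{-1}w\|$ to a large centered cube, extend it periodically, and take a Fejér mean of high order. Fejér means preserve oddness and the bound on the norm, and they converge in $L^1$ on the cube. Then replace $g(w)$ by $g(Ow)$ for a generic matrix $O$ close to $I$. This secures the finitely many conditions $\beta_0^\top\xi_k\ne0$.

For $\theta\in\mathbb R^p$, define
$$c_{lk}=-\frac{g_{lk}\,e^{-\zeta_k^\top\Sigma_{ww}\zeta_k/2}}{\beta_0^\top\xi_k},\qquad f_\theta(z)=\sum_{l,k}\theta_lc_{lk}(1-\cos\xi_k^\top z),\qquad H_\theta=\nabla^2f_\theta(0).$$
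Since $E\{W\sin(\zeta_k^\top W)\}=\xi_ke^{-\zeta_k^\top\Sigma_{ww}\zeta_k/2}$, we have $H_\theta\beta_0=-E\{Wg(W)^\top\}\theta$. The coefficient of $Q_{H_\theta}$ is therefore
$$\beta_\theta=\beta_0+J\theta+O(\|\theta\|^2),\qquad J=\Sigma_{xx}^{-1}E\{Wg(W)^\top\}.\tag{A6}$$
By (A5), $\operatorname{tr}J\ge E\|\Sigma_{xx}^{-1}W\|-\varepsilon$.

**Step 2: reducing the score to a shift in the mean.** Under $P_0$, write
$$X=\Sigma_{xx}\Sigma_{ww}^{-1}W+V,\qquad U=\Sigma_{uu}\Sigma_{ww}^{-1}W-V.$$
Then $V,\epsilon,W$ are independent, $\operatorname{Cov}(V)=(\Sigma_{xx}^{-1}+\Sigma_{uu}^{-1})^{-1}$, and $\tau Z=\beta_0^\top V+\epsilon$. Put
$$s_{lk}(Z)=c_{lk}\,E\Big(e^{\xi_k^\top\Sigma_{xx}^{-1}\xi_k/2+\mathrm i\xi_k^\top\Sigma_{xx}^{-1}V}-e^{\xi_k^\top\Sigma_{uu}^{-1}\xi_k/2-\mathrm i\xi_k^\top\Sigma_{uu}^{-1}V}\,\Big|\,Z\Big).$$
Both exponentials have mean $e^{\zeta_k^\top\Sigma_{ww}\zeta_k/2}$. Also, $E(\tau Ze^{\mathrm iv^\top V})=\mathrm i\beta_0^\top\operatorname{Cov}(V)v\,Ee^{\mathrm iv^\top V}$ for real $v$. It follows that
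$$Es_{lk}(Z)=0,\qquad E\{Zs_{lk}(Z)\}=-\mathrm ig_{lk}/\tau .\tag{A7}$$

Let $\mathcal K$ be the orthogonal complement of the functions $1$ and $z$ in the complex space $L^2\{N(0,1)\}$. On this $L^2$ space consider the contraction
$$(\mathcal E_ku)(Z)=E\{e^{\mathrm i\xi_k^\top\Sigma_{xx}^{-1}V}u(\epsilon/\sigma)\mid Z\}.$$
We claim that $\mathcal E_k\mathcal K$ is a dense subspace of $\mathcal K$. The inclusion follows from the independence of $V$ and $\epsilon$ and from $\tau Z=\beta_0^\top V+\epsilon$.

For density, write $\xi_k^\top\Sigma_{xx}^{-1}V=\mu Z+N_1$ and $\epsilon/\sigma=(\sigma/\tau)Z+N_2$, where $(N_1,N_2)$ is normal and independent of $Z$. Then $\mathcal E_k$ maps $z^j$ to $e^{\mathrm i\mu z}$ times a polynomial of degree $j$. The leading coefficient is $(\sigma/\tau)^jEe^{\mathrm iN_1}\ne0$, so $\mathcal E_k$ has dense range. The closure of $\mathcal E_k\mathcal K$ thus has codimension at most two. It lies in $\mathcal K$, which has codimension two, and the claim follows.

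Bounded continuous functions in $\mathcal K$ are dense in $\mathcal K$, because $\mathcal K$ is closed and has finite codimension. By (A7), $s_{lk}+\mathrm ig_{lk}z/\tau\in\mathcal K$. We can therefore choose bounded continuous $u_{lk}\in\mathcal K$ such that $s_{lk}+\mathcal E_ku_{lk}$ is as close as we wish to $-\mathrm ig_{lk}z/\tau$. Define the vector function $S$ by
$$S_l(w,z)=\operatorname{Re}\sum_ke^{\mathrm i\zeta_k^\top w}(s_{lk}+\mathcal E_ku_{lk})(z).$$
Then $S(w,Z)$ is as close as we wish to $g(w)Z/\tau$ in $L^2$, uniformly in $w$. Thus $S$ is bounded, and we may arrange that
$$ES(w,Z)=0,\qquad E\|S(w,Z)\|^2\le(1+\varepsilon)/\tau^2\qquad\text{for all }w.\tag{A8}$$

**Step 3: a submodel.** Fix $M>0$ and let $\|\theta\|\le M/\sqrt r$. All estimates below are uniform in such $\theta$. Apply Lemma 1 to $f_\theta$, with $A$ and $B$ taken from $Q_{H_\theta}$. Here $\Omega$ is fixed, $\eta$ is a constant multiple of $r^{-1/2}$, and we may take $K\asymp\log r$. Since $\log n=o(\log^2r)$, we have $\eta^{3K/4}\le e^{-c\log^2r}\le n^{-2}$ for large $r$.

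Let $P_\theta$ have coefficient $\beta_\theta$ and density
$$D_\theta=D_1(X)D_2(U)\Big\{1+\operatorname{Re}\sum_{l,k}\theta_le^{\mathrm i\xi_k^\top A^{-1}X}u_{lk}(\epsilon/\sigma_{H_\theta})\Big\}$$
with respect to $Q_{H_\theta}$. The last factor is positive for large $r$. Because $u_{lk}\in\mathcal K$, it preserves the law of $X$ and the identity $E(\epsilon\mid X)=0$. Also $\sup|D_\theta-1|=O(r^{-1/2})$. As in the proof of Theorem 1, it follows that $P_\theta\in\mathcal N_r\cap\mathcal P_n$ for large $r$.

Under $Q_{H_\theta}$, write $X=A\Sigma_{ww}^{-1}W+V$ and $U=B\Sigma_{ww}^{-1}W-V$. Then $(V,\epsilon)$ is independent of $W$, and $\tau Z=y-W^\top\gamma=\beta_\theta^\top V+\epsilon$. Lemma 1(a) gives
$$D_\theta=1+\operatorname{Re}\sum_{l,k}\theta_le^{\mathrm i\zeta_k^\top W}\Gamma_{lk}^\theta+O(r^{-3/4}),$$
where
$$\Gamma_{lk}^\theta=\big\{c_{lk}e^{\xi_k^\top A^{-1}\xi_k/2}+u_{lk}(\epsilon/\sigma_{H_\theta})\big\}e^{\mathrm i\xi_k^\top A^{-1}V}-c_{lk}e^{\xi_k^\top B^{-1}\xi_k/2-\mathrm i\xi_k^\top B^{-1}V}.$$
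This function is bounded and jointly continuous in $(\theta,V,\epsilon)$. The conditional law of $(V,\epsilon)$ given $Z=z$ is normal, with parameters continuous in $\theta$. Hence, as $\theta\to0$,
$$E_{Q_{H_\theta}}(\Gamma_{lk}^\theta\mid Z=z)\to(s_{lk}+\mathcal E_ku_{lk})(z).$$
The convergence is pointwise and bounded, so it also holds in $L^2\{N(0,1)\}$.

Let $P_\theta^*$ be the law of $(W,y)$ with density $1+\theta^\top S(W,Z)$ with respect to $P_0$. Under this law $W$ is exactly normal. The preceding expansion, together with $|E_{Q_{H_\theta}}(D_\theta\mid W)-1|\le n^{-2}$, gives
$$\sup_w\chi^2(P_{\theta,y\mid w},P^*_{\theta,y\mid w})=o(1/r).$$
By Lemma 2(a), the records under $P_\theta$ and $P_\theta^*$ are within total variation distance $o(1)$, uniformly over rules.

**Step 4: the information bound.** Project the estimator onto a ball about $\beta_0$, of radius $O(r^{-1/2})$, that contains every $\beta_\theta$. This does not increase the loss, and it makes $r$ times the loss bounded. By Step 3 and (A6),
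$$rE_{P_\theta}\|\tilde\beta-\beta_\theta\|^2=rE_{P_\theta^*}\|\tilde\beta-\beta_0-J\theta\|^2+o(1).$$

We now use the van Trees argument (Gill and Levit, 1995). Give $\sqrt r\,\theta/M$ a fixed smooth density supported in the unit ball, whose Fisher information has finite trace $I_1$. Let $\dot\ell$ be the gradient in $\theta$ of the log joint density of $\theta$ and the record under $P^*_\theta$. Under this joint law, integration by parts gives
$$E\{(\tilde\beta-\beta_0-J\theta)^\top\dot\ell\}=\operatorname{tr}J.$$
The score of one response is $S/(1+\theta^\top S)$. So Lemma 2(b) and (A8) give
$$E\|\dot\ell\|^2\le r\{I_1/M^2+(1+\varepsilon)/\tau^2+o(1)\}.$$
By the Cauchy–Schwarz inequality, the lower limit in the theorem is at least
$$\frac{(E\|\Sigma_{xx}^{-1}W\|-\varepsilon)^2}{I_1/M^2+(1+\varepsilon)/\tau^2}.$$
Let $M\to\infty$ and then $\varepsilon\to0$. ∎

### Proof of Theorem 3

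The matrix $\hat H$ is a Frobenius projection onto a convex set containing $\Sigma_{xx}$. Hence
$$\|\hat H^{-1}\|\le\Lambda,\qquad E_P\|\hat H-\Sigma_{xx}\|_F^2\le C/n.\tag{A9}$$
Let $\hat\beta=\hat H^{-1}n^{-1}\sum_iW_iy_i$. Since $E_P(Wy)=\Sigma_{xx}\beta$, Assumption 2 and (A9) give $E_P\|\hat\beta-\beta\|^2\le C/n$.

Before the final projection, the estimator has conditional mean $\hat\beta$ given $\mathcal F_n$. The trace of its conditional covariance is at most $\Xi/r_1$, where
$$\Xi=\Big(\frac1n\sum_i\|\hat H^{-1}W_i\|\Big)\Big(\frac1n\sum_i\|\hat H^{-1}W_i\|(y_i-W_i^\top\tilde\gamma)^2\Big).$$
Thus $E_P\|\tilde\beta-\beta\|^2\le C/n+E_P\Xi/r_1$. By Hölder's inequality, $\Xi\le Cn^{-1}\sum_i(\|W_i\|+|y_i|)^4$. So $\Xi$ is bounded in $L^{\nu/4}$ uniformly over $\mathcal P$, which proves the first claim.

For the second claim, take any sequence $P_r\in\mathcal N_r$. Convergence in total variation and the moment bound imply that the expectation of each function of $(W,y)$ of at most cubic growth converges to its value under $P_0$. Hence $\hat H$ and $\tilde\gamma$ converge in probability to the values of $\Sigma_{xx}$ and $\gamma$ under $P_0$; note that $\|\gamma\|\le\Lambda^3$. The weak law for uniformly integrable arrays now gives
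$$\Xi\to E_{P_0}\|\Sigma_{xx}^{-1}W\|\cdot E_{P_0}\big(\|\Sigma_{xx}^{-1}W\|\tau^2Z^2\big)=v_*$$
in probability. Since $\nu>4$, also $E_{P_r}\Xi\to v_*$. Finally, $r/n\to0$ and $r_1/r\to1$. ∎

### Proof of Theorem 4

The interpolation formula of Riesz (1914) states that $q'(0)=\sum_la_lq(x_l)$ for every $2\pi$-periodic trigonometric polynomial $q$ of degree at most $N$. Taking $q(x)=\sin Nx$ and $q(x)=F(T\sin x)$ gives
$$\sum_l|a_l|=N,\qquad F'(0)=\frac1T\sum_la_lF(t_l)\tag{A10}$$
for every algebraic polynomial $F$ of degree at most $N$. Step 2 of the algorithm therefore reads at most $r/2+2pN\le r$ responses.

If $\log n\le\log^2r$, the theorem follows from Theorem 3. Assume from now on that $\log n>\log^2r$. Then $r\le e^{\sqrt{\log n}}$, so every fixed negative power of $n$ is $o(\rho_{n,r}^2)$. Also $R/T$ is a constant and $N\le CT$.

**Step 1: the test.** Theorem 1 of Fournier and Guillin (2015) implies that, under a bound on fourth moments, the expected distance $d$ between a law on $\mathbb R^p$ and its empirical law is at most $Cn^{-1/(p+2)}=Cn^{-2\kappa}$. Moreover,
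$$d\{N(0,\hat\Sigma_{ww}),N(0,\Sigma_{ww})\}\le\|\hat\Sigma_{ww}^{1/2}-\Sigma_{ww}^{1/2}\|_F\le\sqrt\Lambda\,\|\hat\Sigma_{ww}-\Sigma_{ww}\|_F .$$
Markov's inequality gives
$$P\{|\hat\Delta-\Delta(P)|>n^{-\kappa}\}\le Cn^{-\kappa}.\tag{A11}$$

Let $\beta^\dagger$ be the estimator from Steps 2 and 3 of the algorithm, run regardless of the test. It suffices to prove that
$$E_P\|\beta^\dagger-\beta\|^2\le C\rho_{n,r}^2\qquad\text{whenever }\Delta(P)\le3n^{-\kappa}.\tag{A12}$$
Indeed, all losses are at most $4\Lambda^2$. If $\Delta(P)>3n^{-\kappa}$, then by (A11) the algorithm returns $\beta^\dagger$ with probability $o(\rho_{n,r}^2)$. With (A12) and Theorem 3, this gives the first bound. If $P\in\mathcal P_n$, the algorithm returns $\tilde\beta$ with probability $o(\rho_{n,r}^2)$, which gives the second.

**Step 2: a zero-free ball.** This step follows Sapogov's method; see Section 5 of Bobkov, Chistyakov and Götze (2015). Assume that $\Delta(P)\le3n^{-\kappa}$, and let $G\sim N(0,\Sigma_{ww})$. Since $\operatorname{tr}\Sigma_{ww}\le2\Lambda$, convexity gives $Ee^{\|G\|^2/(8\Lambda)}\le\sqrt2$. Hence $P(\|G\|>R/4)\le2/n$, and so $P(\|W\|>R/2)\le Cn^{-\kappa}$.

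By independence,
$$P(\|X\|>R)\,P(\|U\|\le R/2)\le P(\|W\|>R/2),$$
and the second factor is at least $1/2$. The same holds with $X$ and $U$ exchanged. Thus the event $\{\|X\|\le R,\ \|U\|\le R\}$ has probability $1-O(n^{-\kappa})$. Let $\bar P$ be the law conditioned on this event. Under $\bar P$, the error $U$ is still independent of $(X,\epsilon)$, and the law of $\epsilon$ given $X$ is unchanged. The moment generating functions under $\bar P$ are entire and satisfy $\bar M_W=\bar M_X\bar M_U$.

Let $z\in\mathbb C^p$ with $\|z\|\le8T$, and put $\phi(w)=e^{z^\top w}\min\{1,(3-\|w\|/R)_+\}$. This function is bounded by $e^{24RT}=n^{0.24\kappa}$, and its Lipschitz constant is at most $(1+8T)n^{0.24\kappa}$. Since $\bar M_W(z)=\bar E\phi(W)$,
$$|\bar M_W(z)-E\phi(G)|\le C(1+T)n^{-0.76\kappa}.$$
We also have $e^{128\Lambda T^2}\le n^{\kappa/100}$. Consequently $|e^{z^\top\Sigma_{ww}z/2}|\ge n^{-\kappa/100}$, and the Cauchy–Schwarz inequality gives
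$$|E\phi(G)-e^{z^\top\Sigma_{ww}z/2}|\le Cn^{-1/2+\kappa/100}.$$
For large $n$, therefore,
$$|\bar M_W(z)e^{-z^\top\Sigma_{ww}z/2}-1|\le\tfrac12\qquad(\|z\|\le8T).\tag{A13}$$

So $\bar M_X$ has no zero in this ball, and $\Psi=\log\bar M_X$ is holomorphic there. It satisfies $\Psi(0)=0$ and $\operatorname{Re}\Psi\le8RT$. The Borel–Carathéodory inequality on complex lines through zero gives $|\Psi|\le16RT$ for $\|z\|\le4T$. Cauchy's estimates then give, for every unit vector $v$,
$$|\partial_v\Psi(z)|\le8R,\qquad|\partial_v^2\Psi(z)|\le8R/T\qquad(\|z\|\le2T).\tag{A14}$$

**Step 3: the weighted means.** Put $F_j(t)=\beta^\top\nabla\Psi(te_j)$. For real $|t|\le T$, reweight $\bar P$ by $e^{tW_j}$ and normalize. By independence and $E(\epsilon\mid X)=0$, the response has mean $F_j(t)$ under this law. Its variance is at most $\beta^\top\nabla^2\Psi(te_j)\beta+\Lambda$, which is bounded by (A14). The fourth moment bound gives
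$$F_j'(0)=\{\operatorname{Cov}_{\bar P}(X)\beta\}_j=(\Sigma_{xx}\beta)_j+O(n^{-\kappa/2}).$$
By (A14), $|F_j|\le8\Lambda R$ on the complex disc of radius $2T$. Its Taylor polynomial of degree $N$ thus has error at most $8\Lambda R2^{-N}$ on $[-T,T]$. With (A10), this yields
$$\Big|\frac1T\sum_la_lF_j(t_l)-(\Sigma_{xx}\beta)_j\Big|\le CN2^{-N}+Cn^{-\kappa/2}\le C\rho_{n,r}.\tag{A15}$$
The last inequality uses $2^{-N}\le1/r$ and $\log n\le\sqrt r$.

**Step 4: sampling from the pool.** Each weight $\psi_{jl}(W)=e^{t_lW_j}1\{\|W\|\le2R\}$ is at most $e^{2RT}=n^{\kappa/50}$. For $k=0,1,2$, the Cauchy–Schwarz inequality gives
$$|E_P(y^k\psi_{jl})-\bar E(y^k\psi_{jl})|\le Cn^{\kappa/50-\kappa/2}.$$
The full-data average of $y^k\psi_{jl}$ has variance at most $Cn^{\kappa/25-1}$. By Chebyshev's inequality, with probability $1-O(n^{-\kappa})$ all $6pN$ of these averages are within $n^{-\kappa/3}$ of their expectations under $\bar P$.

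Work on this event and condition on $\mathcal F_n$. By (A13), $\bar E\psi_{jl}\ge1/2$. Hence each response drawn for the pair $(j,l)$ has mean $F_j(t_l)+O(n^{-\kappa/4})$ and bounded variance. By (A15) and $N\le CT$, the conditional bias of $\hat c_j$ for $(\Sigma_{xx}\beta)_j$ is $O(\rho_{n,r})$. Its conditional variance is at most
$$\frac C{T^2}\sum_l\frac{2pN\,a_l^2}{r|a_l|}=\frac{2pCN^2}{rT^2}=O(\rho_{n,r}^2).$$
Finally,
$$\hat H^{-1}\hat c-\beta=\hat H^{-1}\{(\hat c-\Sigma_{xx}\beta)+(\Sigma_{xx}-\hat H)\beta\}.$$
Use (A9), and bound the loss by $4\Lambda^2$ on the exceptional event. This proves (A12). ∎

### Proof of Theorem 5

By Theorem 4 and Markov's inequality, the ball of radius $\sqrt{C/\alpha}\,\hat\rho$ about $\check\beta$ is valid. Since $P_0\in\mathcal P_n$, both upper bounds follow from Theorem 4.

For the lower bounds, take $P_1$ from Theorem 1 with $\delta=(1-2\alpha)/2$. We argue as in Low (1997). Under $P_0$, a valid set contains both $\beta_0$ and $\beta_1$ with probability at least $1-2\alpha-\delta=\delta$. Its expected diameter is therefore at least $\delta c\rho_{n,r}$. Similarly, every estimator has error at least $\|\beta_1-\beta_0\|/2$ with probability at least $(1-\delta)/2$ under one of the two laws.

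By Theorem 1(ii), both laws lie in the restricted model if $m$ is large enough. The upper bounds hold on every submodel, so the last statement follows. ∎
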